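# On the Power of Stale Memory in Adaptive Weighted Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAWARE weights its clients by minimizing the norm of a convex combination of their stored updates. This rule is at rest at every Pareto-stationary point, including the minimizer of a single client, so nothing in it appears to keep the weights balanced. We show that the staleness of the stored updates does. In the small-noise limit, apart from boundary and degenerate cases, a Pareto-stationary point can hold the iterates exactly when an explicit linear recursion is mean-square stable. We prove a sharp trace inequality for this recursion, which bounds the $\chi^2$-divergence of the weights from uniform. For many isotropic quadratic clients, the admissible weights form a $\chi^2$-ball of explicit radius. For $N$ strongly convex clients whose sharp directions overlap little, we obtain $\chi^2=O(1)$ from every initialization. Under full participation, the same algorithm can stay near the worst value, $N-1$.

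## 1 Introduction

In federated learning, the aggregation weights decide which objective is trained. FedAWARE (Zeng et al., 2025) stores a moving average of each client's updates and moves along the shortest vector in their convex hull. The analysis of Zeng et al. involves two quantities. One is the *client consensus dynamics*, which accumulates the squared norm of the aggregate. The other is the $\chi^2$-divergence between the applied and nominal weights.

The algorithm minimizes the first quantity and ignores the second. It can make the aggregate vanish by fitting one client and giving that client all the weight. Yet it performs well in experiments where only a tenth of the clients take part in each round. This leads us to ask: *what keeps minimum-norm weights from collapsing onto a few clients?*

Our answer is partial participation itself. A stored update is reused until its owner returns, so a heavily weighted client drives the model far on old information. Concentrated weights are then unstable, and *the stale memory acts as a $\chi^2$ constraint that the algorithm never imposes*.

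We establish this in three steps. FedAWARE reaches consensus whenever any one mixture of the clients is flat enough (Theorem 4.1). While consensus holds, it must avoid every unstable weighting (Theorem 4.2). Stability in turn forces a trace inequality on the weights (Theorem 4.3). Together these give a global bound on $\chi^2$ (Corollary 4.1), and Section 5 shows that the trace inequality is sharp.

## 2 Preliminaries & Related Works

Let $f=\frac1N\sum_i f_i$ on $\mathbb R^n$, and let $\Delta$ be the probability simplex. In each round, each client joins the cohort $S^t$ independently with probability $p$. Put $\theta_i^t=\alpha\mathbf 1\{i\in S^t\}$, where $\alpha\in(0,1]$. Starting from $m_i^{-1}=\nabla f_i(x^0)$, FedAWARE runs

$$
m_i^t=(1-\theta_i^t)m_i^{t-1}+\theta_i^tg_i^t,\qquad \lambda^t\in\arg\min_{\lambda\in\Delta}\Big\|\sum_i\lambda_im_i^t\Big\|,
$$

$$
d^t=\sum_i\lambda_i^tm_i^t,\qquad x^{t+1}=x^t-\eta d^t .
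$$

Optimality of $\lambda^t$ gives
$$
\langle m_i^t,d^t\rangle\ge\|d^t\|^2\quad\text{for every }i. \tag{1}
$$

**Assumption 2.1 (Smoothness).** Each $f_i$ is $C^2$ and bounded below, and $-M_i\preceq\nabla^2f_i\preceq M_i$ for some $M_i\succ0$.

**Assumption 2.2 (Local updates).** We have $g_i^t=\nabla f_i(x^t)+\sigma\xi_i^t$ with $\|\xi_i^t\|\le1$. Given the past and $S^t$, the stacked noise has mean zero and covariance at least $c_0I$, where $c_0>0$ does not depend on $\sigma$.

The mean update is a gradient when clients take one local step. For quadratic losses this holds for any number of steps, with $f_i$ replaced by a surrogate (Charles and Konečný, 2021).

Call $(x,\lambda)$ a *consensus pair*, and $x$ a *consensus point*, if $\sum_i\lambda_i\nabla f_i(x)=0$. Write $\chi^2(\lambda)=N\|\lambda\|^2-1\in[0,N-1]$. At a consensus pair, Cauchy–Schwarz gives
$$
\|\nabla f(x)\|^2\le\chi^2(\lambda)\cdot\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2 .
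$$
Thus $\chi^2$ controls the bias of the point that is reached.

**Minimum-norm aggregation.** The direction is that of multiple-gradient descent (Fliege and Svaiter, 2000; Désidéri, 2012). Its guarantees concern Pareto stationarity, including with moving averages (Fernando et al., 2023) and with more general aggregators (Hu et al., 2026). FedMGDA+ keeps the weights near nominal ones by an explicit constraint (Hu et al., 2020). Stale memory with prescribed weights underlies SAG (Schmidt et al., 2017) and MIFA (Gu et al., 2021). We know of no earlier result showing that staleness bounds minimum-norm weights. We do not use the bounds of Zeng et al., whose proof assumes that local updates are at most a constant times the aggregate. That assumption fails at the points studied here.

**Selection by stability.** The idea that stability selects solutions comes from work on SGD (Wu et al., 2018) and asynchronous training (Giladi et al., 2020). The closest analogue of Theorem 4.3 is the trace condition for linearized SGD of Mulayoff and Michaeli (2024). Its proof here uses the loop-gain operator of Bamieh and Filo (2018). The stability analyses of these works concern linear dynamics. Our selection theorem concerns the nonlinear algorithm from an arbitrary start, including points where its update is not differentiable.

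## 3 Frozen Dynamics of FedAWARE

Call $x$ *regular* if $\nabla f_1(x),\dots,\nabla f_N(x)$ are affinely independent. This weakens the linear independence that Zeng et al. expect when $n\gg N$. If $n\ge2N-2$, then all consensus points are regular after generic linear perturbations of the losses (Appendix A.6).

At a regular point, let $\Pi$ be the orthogonal projector onto the subspace $\mathcal N$ orthogonal to all differences $\nabla f_i(x)-\nabla f_j(x)$. Put $H_i=\Pi\nabla^2f_i(x)\Pi$. The state of interest is $Z^t=(d^{t-1},e_1^t,\dots,e_N^t)$, where $e_i^t=\nabla f_i(x^t)-m_i^{t-1}$ is the memory error.

**Definition 3.1 (Stable pair).** Let $x$ be regular and $\lambda\in\Delta$. The *frozen dynamics* on $\mathcal N^{N+1}$ is
$$
d^k=d^{k-1}+\sum_i\lambda_i\theta_i^k(e_i^k+\xi_i^k),\qquad
e_i^{k+1}=(1-\theta_i^k)e_i^k-\theta_i^k\xi_i^k-\eta H_id^k. \tag{2}
$$
Start it at zero, with independent standard Gaussian $\xi_i^k\in\mathcal N$, and let $V_k(x,\lambda)=\mathbb E\|Z^k\|^2$. The pair $(x,\lambda)$ is *stable* if $\sup_kV_k<\infty$, and *unstable* otherwise.

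## 4 Convergence Guarantees

Throughout, put
$$
q=\alpha p,\qquad \beta=\sqrt{1-q(2-\alpha)},\qquad s_*=\frac{2(1-\beta)}{1+\beta}>\frac{q(2-\alpha)}2 .
$$
All proofs are in the Appendix.

### 4.1 Consensus under the Flattest Mixture

**Theorem 4.1.** Suppose that some $\nu\in\Delta$ satisfies $c_\nu:=1-\eta\|\sum_i\nu_iM_i\|/s_*>0$. Then $f_\nu=\sum_i\nu_if_i$ obeys
$$
\mathbb Ef_\nu(x^T)+\frac{\eta c_\nu}2\sum_{t<T}\mathbb E\|d^t\|^2\le f_\nu(x^0)+\frac{\eta\alpha\sigma^2T}{2c_\nu}.
$$

The algorithm need not know $\nu$. It therefore reaches consensus at step sizes that may be far too large for most weightings. This leaves room for a selection effect.

### 4.2 Which Weights Can Persist?

**Theorem 4.2.** Fix any $\eta>0$ and $\alpha,p\in(0,1]$.

(i) Fix $x^0$, constants $\epsilon,\Lambda>0$, and a compact set $\mathcal C$ of unstable pairs. Let $T\ge\epsilon/\sigma^2$, and draw $t$ uniformly from $\{0,\dots,T-1\}$. As $\sigma\to0$,
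$$
\mathbb P\Big((x^t,\lambda^t)\in\mathcal C\ \text{ and }\ \sum_{s\le t}\|d^s\|^2\le\Lambda\sigma^2T\Big)\to0 .
$$

(ii) Let $(x^0,\lambda)$ be a stable consensus pair with all $\lambda_i>0$ and with $\sum_i\lambda_iH_i$ invertible on $\mathcal N$. For every $\delta>0$ there is a constant $C$ such that the following holds for all small $\sigma$ and all $T,\Lambda>0$. With probability at least $1-C\sigma^2T-C/\Lambda$,
$$
\max_{t<T}\big(\|x^t-x^0\|+\|\lambda^t-\lambda\|\big)\le\delta\quad\text{and}\quad\sum_{t<T}\|d^t\|^2\le\Lambda\sigma^2T .
$$

Both parts apply when $T$ is a small multiple of $\sigma^{-2}$. The second event in (i) says that the consensus dynamics stays at the noise level. Theorem 4.1 guarantees this with probability $1-O(1/\Lambda)$.

**Why linearization is valid.** The aggregator is not differentiable where a weight vanishes, and these are the points we most need to exclude. However, every loss is bounded below, so the average of the nonnegative quantity $\langle m_i^t,d^t\rangle$ is $O(\sigma^2)$. The aggregate has size of order $\sigma$, so it is nearly orthogonal to every client gradient. This removes the non-smoothness.

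### 4.3 Why Does FedAWARE Not Collapse?

**Theorem 4.3.** Let $(x,\lambda)$ be stable, with all $H_i\succeq0$. Put $A_i=\eta\lambda_iH_i$ and $A=\sum_iA_i$. Then
$$
\frac{2(1-p)}{(2-\alpha)p}\sum_i\operatorname{tr}A_i^2+\frac q2\operatorname{tr}A^2\le(2-q)\operatorname{tr}A. \tag{3}
$$

The Hessians need not commute. The first term penalizes concentrated weights. It grows like $1/p$ and disappears at $p=1$.

**Corollary 4.1.** Let $p<1$, $n\ge N$, and let the clients be strongly convex. Suppose that every consensus point is regular and satisfies $\operatorname{tr}H_i^2\ge h\operatorname{tr}H_j$ for all $i,j$, where $h>0$. Let $\eta$ satisfy the hypothesis of Theorem 4.1, and take $T,t$ as in Theorem 4.2(i). For every $x^0$ and $\delta>0$, with probability tending to one as $\sigma\to0$,
$$
1+\chi^2(\lambda^t)\le\frac{(2-\alpha)Np}{(1-p)\eta h}+\delta .
$$
In particular, the admissible step $\eta=q(2-\alpha)N/(2\|\sum_iM_i\|)$ gives
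$$
1+\chi^2(\lambda^t)\le\frac{2\omega}{\alpha(1-p)}+\delta,\qquad \omega:=\frac{\|\sum_iM_i\|}{h}.
$$

The number $\omega$ measures how many clients are sharp in a common direction. When $\omega$, $1/\alpha$ and $1/(1-p)$ are bounded, the effective number of clients $1/\|\lambda^t\|^2$ is a constant fraction of $N$.

## 5 Analytical Evaluation

**The admissible weights form a $\chi^2$-ball.** Let $f_i(x)=\frac h2\|x-c_i\|^2$, with affinely independent centers and $n\ge N$. Each $\lambda\in\Delta$ forms a consensus pair with $x=\sum_i\lambda_ic_i$.

**Proposition 5.1.** Let $p<1$, $a=\eta h$ and $qa<2(2-q)$. Define
$$
N_*=\frac{2(1-p)a}{(2-\alpha)p\,(2-q-qa/2)} .
$$
The pair is unstable if $N_*\|\lambda\|^2>1$. It is stable if all $\lambda_i>0$ and $N_*\|\lambda\|^2+2(\max_i\lambda_i-\|\lambda\|^2)<1$.

The two thresholds coincide at uniform weights, so (3) is sharp. Now let $N\to\infty$ with $\alpha$, $\eta h$ and the mean cohort size $Np$ fixed. Since $\max_i\lambda_i\le\|\lambda\|$, both thresholds converge to
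$$
1+\chi^2(\lambda)=\frac{(2-\alpha)\,Np}{\eta h}.
$$
By Theorem 4.2, FedAWARE can rest at positive weights inside this ball and cannot rest outside it. As $\eta h$ rises to $(2-\alpha)Np$, the ball shrinks to the uniform weights, which give the minimizer of $f$.

**Ablation of staleness.** Let $N\ge4$ and $x=(y,z)\in\mathbb R^N\times\mathbb R^N$. With $\mathbf u_i$ the $i$-th basis vector, set
$$
f_i=\tfrac12z_i^2+\tfrac\mu2\big(\|y-\mathbf u_i\|^2+\|z\|^2\big).
$$
The consensus pairs have $y=\lambda$ and $z=0$, and they are regular. There $\operatorname{tr}H_i=1+(N+1)\mu$ and $\operatorname{tr}H_i^2\ge1$. Also $\|\sum_iM_i\|=1+N\mu$, so $\omega\to1$ as $\mu\to0$.

Fix a small $\mu$. Take $\alpha=1$, $\eta=1/(2+2N\mu)$ and $T=\lceil\epsilon/\sigma^2\rceil$, and start at the minimizer of $f_1$.

- With $p=1/N$, Corollary 4.1 gives $\chi^2(\lambda^t)\le2$ with probability tending to one, for every $\epsilon>0$.
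- With $p=1$, Theorem 4.1 applies with $\nu=\mathbf u_1$ and gives $\mathbb E\|x^t-x^0\|^2=O(\epsilon)$. The $y$-part of $d^t$ is $\mu(y^t-\lambda^t)+O(\sigma)$, and $d^t\to0$ in probability. Hence $\chi^2(\lambda^t)\to N-1$ in probability as $\sigma\to0$ and then $\epsilon\to0$.

The losses, step size and initial point are the same in both runs. Only the participation rate differs.

**Limitations.** The selection results are asymptotic in $\sigma$ and assume independent participation. They do not cover irregular points, such as those that fit several clients exactly, or non-conservative local updates. Inequality (3) needs positive semidefinite $H_i$. For isotropic clients, the informative step sizes lie beyond Theorem 4.1, so there we describe where consensus can persist without proving that it is reached. We report no experiments.

## 6 Conclusion

Stale memory is usually analyzed as a source of error. In FedAWARE it also regularizes the weights. The flattest mixture of clients guarantees consensus, and staleness rules out the concentrated mixtures, which bounds the $\chi^2$ factor left uncontrolled by the original analysis.

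## Appendix A: Convergence Guarantees

Let $\mathcal F_t$ contain all randomness through round $t$. Constants $C$ do not depend on $\sigma$ or $T$. Put
$$
r=1-q,\qquad \kappa=1-r^2=q(2-q),\qquad v=\operatorname{Var}\theta_i^t=\alpha q(1-p).
$$
Then $\kappa-v=q(2-\alpha)$ and $\mathbb E(1-\theta_i^t)^2=\beta^2$. The memory errors obey
$$
e_i^{t+1}=(1-\theta_i^t)e_i^t-\sigma\theta_i^t\xi_i^t+\nabla f_i(x^{t+1})-\nabla f_i(x^t). \tag{4}
$$

### A.1 Useful Lemmas

**Lemma A.1.** Replace $d^t$ in the server step by any square-integrable, $\mathcal F_t$-measurable $u^t$. Let $U^2=\sum_{t<T}\mathbb E\|u^t\|^2$ and $U_i^2=\sum_{t<T}\mathbb E\|u^t\|_{M_i}^2$. Then
$$
\eta\sum_{t<T}\mathbb E\langle m_i^t,u^t\rangle\le f_i(x^0)-\mathbb Ef_i(x^T)+\frac{\eta^2U_i^2}{s_*}+\eta\sigma\sqrt{\alpha T}\,U,
$$
and $\sum_{t\le T}\mathbb E\|e_i^t\|^2\le C(U^2+\sigma^2T)$.

*Proof.* Write $\nabla f_i(x^t)-m_i^t=b^t-\sigma\zeta^t$, where $b^0=\zeta^{-1}=0$ and
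$$
b^t=(1-\theta_i^t)\big(b^{t-1}+\nabla f_i(x^t)-\nabla f_i(x^{t-1})\big),\qquad
\zeta^t=(1-\theta_i^t)\zeta^{t-1}+\theta_i^t\xi_i^t .
$$
The gradient difference has $M_i^{-1}$-norm at most $\eta\|u^{t-1}\|_{M_i}$, and $\theta_i^t$ is independent of $\mathcal F_{t-1}$. So $\bar b=(\sum_{t<T}\mathbb E\|b^t\|^2_{M_i^{-1}})^{1/2}$ satisfies $\bar b\le\beta(\bar b+\eta U_i)$. Also $\mathbb E\|\zeta^t\|^2\le\beta^2\mathbb E\|\zeta^{t-1}\|^2+\alpha q$, which gives $\mathbb E\|\zeta^t\|^2\le\alpha$. The bound on $e_i^t$ follows.

Smoothness gives
$$
f_i(x^{t+1})\le f_i(x^t)-\eta\langle m_i^t+b^t-\sigma\zeta^t,u^t\rangle+\tfrac{\eta^2}2\|u^t\|_{M_i}^2 .
$$
Sum over $t$, apply Cauchy–Schwarz, and use $\frac12+\frac\beta{1-\beta}=1/s_*$. ∎

Define polynomials in $a$ by $D_0=1$, $\gamma_0=0$ and, for $l\ge1$,
$$
\gamma_l=r\gamma_{l-1}+D_{l-1},\qquad \psi_l=r^{l-1}+a\gamma_l,\qquad D_l=D_{l-1}-q\psi_l .
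$$

**Lemma A.2.** Let $a>0$ and $b\ge0$, with $\psi(a)$ and $\psi(b)$ square-summable. Then $q^2a<2\kappa$, and
$$
\Gamma(a,b):=\sum_{l\ge1}\psi_l(a)\psi_l(b)-\frac1\kappa=\frac{(a+b)^2}{\kappa\,[\kappa(a+b)-q^2ab+r(a-b)^2]}>0 .
$$

*Proof.* Primes denote evaluation at $b$. We have $\psi_1-aD_0=1$ and $\psi_{l+1}-aD_l=r\psi_l$ for $l\ge1$. Hence $D(a)$ is square-summable. So is $D(b)$, since $D_l(0)=r^l$. Put
$$
S=\sum_{l\ge1}\psi_l\psi_l',\quad X=\sum_{l\ge1}\psi_lD'_{l-1},\quad X'=\sum_{l\ge1}\psi'_lD_{l-1},\quad Y=\sum_{l\ge0}D_lD_l'.
$$
Multiplying the recurrences in pairs and summing gives
$$
q(X+X')=1+q^2S,\qquad qX=1+aY-rqS,\qquad qX'=1+bY-rqS,
$$
$$
S-bX-aX'+abY=1+r^2S .
$$
The first three equations give $\kappa S=1+(a+b)Y$. Substituting into the fourth gives
$$
Y\,[\kappa(a+b)-q^2ab+r(a-b)^2]=a+b .
$$
Taking $b=a$, where $Y\ge1$, shows that $q^2a<2\kappa$. The same holds for $b$, so the bracket is positive. ∎

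### A.2 Proof of Theorem 4.1

Apply Lemma A.1 with $u^t=d^t$ and average with weights $\nu$. By (1), the left side is at least $\eta U^2$. Also $\sum_i\nu_iU_i^2\le\|\sum_i\nu_iM_i\|U^2$. Finish with $\sigma\sqrt{\alpha T}\,U\le c_\nu U^2/2+\alpha\sigma^2T/(2c_\nu)$. ∎

### A.3 Proof of Theorem 4.2(i)

**Stopping.** Let $\tau$ be the first round with $\sum_{s\le\tau}\|d^s\|^2>\Lambda\sigma^2T$. From round $\tau$ onward, replace $d^s$ by zero. This does not change the event in the theorem. Define
$$
\Phi^s=\|Z^{s+1}\|^2+\sum_i\langle m_i^s,d^s\rangle .
$$
Every term is nonnegative by (1). Lemma A.1, the lower bounds on the $f_i$, and $\sigma^2T\ge\epsilon$ give
$$
\frac1T\sum_{s<T}\mathbb E\Phi^s\le C_0\sigma^2 . \tag{5}
$$

Fix $k$ and $R$. We discard the last $k$ values of $t$, which have vanishing probability. Define the events
$$
\mathcal E=\{t<\tau,\ (x^t,\lambda^t)\in\mathcal C,\ \Phi^t\le R\sigma^2\},
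$$
$$
\mathcal E'=\{\tau\notin(t,t+k],\ \Phi^s\le\sigma^{3/2}\text{ for all }t\le s\le t+k\}.
$$
The event $\mathcal E$ is determined by $t$ and $\mathcal F_t$. By (5), $\mathcal E'$ fails with probability at most $k/T+(k+1)C_0\sigma^{1/2}\to0$.

**Linearization.** Work on $\mathcal E\cap\mathcal E'$, with $\Pi$ and $H_i$ taken at $x^t$. All estimates are uniform over $\mathcal C$.

For $t\le s\le t+k$, we have $d^s=O(\sigma^{3/4})$ and $m_i^s=\nabla f_i(x^t)+O(\sigma^{3/4})$. Thus $\sum_i(\lambda_i^s-\lambda_i^t)\nabla f_i(x^t)=O(\sigma^{3/4})$, and regularity gives $\lambda^s-\lambda^t=O(\sigma^{3/4})$. Since $\Pi(m_i^s-m_j^s)=O(\sigma^{3/4})$,
$$
\Pi d^s=\Pi\sum_i\lambda_i^tm_i^s+O(\sigma^{3/2}). \tag{6}
$$
Moreover, for every $i$,
$$
\langle\nabla f_i(x^t),d^s\rangle=\langle m_i^s,d^s\rangle+O(\sigma^{3/2})=O(\sigma^{3/2}).
$$
Hence $(I-\Pi)d^s=O(\sigma^{3/2})$.

Subtracting consecutive instances of (6) gives
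$$
\Pi d^s=\Pi d^{s-1}+\sum_i\lambda_i^t\theta_i^s\Pi(e_i^s+\sigma\xi_i^s)+O(\sigma^{3/2}).
$$
Equation (4) and continuity of the Hessians give
$$
\Pi e_i^{s+1}=(1-\theta_i^s)\Pi e_i^s-\sigma\theta_i^s\Pi\xi_i^s-\eta H_i\Pi d^s+o(\|d^s\|)+O(\sigma^{3/2}).
$$

Let $\hat Z$ solve (2) at $(x^t,\lambda^t)$, starting from $\Pi Z^{t+1}/\sigma$ and driven by the actual $\theta^s$ and $\Pi\xi^s$ for $s>t$. On $\mathcal E$, the vector $\hat Z^k$ is bounded by a constant depending on $k$ and $R$. Induction over the $k$ steps shows that on $\mathcal E\cap\mathcal E'$ we have $d^s=O(\sigma)$ and $\Pi Z^{t+k+1}/\sigma=\hat Z^k+o(1)$. Therefore (5) gives
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat Z^k\|^2\big]\le C_0+o(1).
$$

**Amplification.** Let $\mathcal T$ be the order-preserving linear map that propagates second-moment matrices in the noiseless version of (2). Let $Q_0$ be the second-moment matrix after one step from zero with standard noise. Then $V_k=\sum_{l<k}\operatorname{tr}\mathcal T^lQ_0$, which is nondecreasing in $k$ and continuous in $(x,\lambda)$.

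By Assumption 2.2, the conditional second moments of $\hat Z$ satisfy $\Sigma_{l+1}\succeq\mathcal T\Sigma_l+c_0Q_0$. So $\mathbb E[\|\hat Z^k\|^2\mid t,\mathcal F_t]\ge c_0V_k(x^t,\lambda^t)$ on $\mathcal E$. Adding the probability that $\Phi^t>R\sigma^2$, the limit superior of the probability in the theorem is at most
$$
\frac{C_0}R+\frac{C_0}{c_0\min_{\mathcal C}V_k}.
$$
Since $V_k\uparrow\infty$ on the compact set $\mathcal C$, Dini's argument gives $\min_{\mathcal C}V_k\to\infty$. Let $R,k\to\infty$. ∎

### A.4 Proof of Theorem 4.2(ii)

**Geometric decay.** Let $L$ be the kernel of $\phi(d,e)=d+\sum_i\lambda_ie_i$ on $\mathcal N^{N+1}$. A step of (2) adds an element of $L$ and then applies the invertible map $J(d,e)=(d,(e_i-\eta H_id)_i)$. When all clients participate, the added element ranges over all of $L$ as the noise varies.

On $L$ we have $\phi(J(d,e))=-\eta\sum_i\lambda_iH_id$, which is onto $\mathcal N$. So $L+JL$ is the whole space, and the second-moment matrix $\Sigma_2$ after two steps is positive definite. Stability says that $\sum_l\mathcal T^{2l}\Sigma_2$ converges. Hence $\mathcal T^l\to0$, and the decay is geometric.

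Extend the noiseless step to $(\mathbb R^n)^{N+1}$ as the random linear map $\mathcal A_\theta$ given by
$$
d^+=\Pi d+\Pi\sum_i\lambda_i\theta_ie_i,\qquad e_i^+=(1-\theta_i)e_i-\eta\nabla^2f_i(x^0)d^+ .
$$
The $\Pi$-components follow (2). The other components of $e_i$ contract by $\beta$ in $L^2$ and are driven by $d^+$. So second moments still decay geometrically. Summing them defines a quadratic form $V(Z)\ge\|Z\|^2$ with $\mathbb EV(\mathcal A_\theta Z)=V(Z)-\|Z\|^2$.

**The nonlinear step.** Near $m^\star=(\nabla f_i(x^0))_i$, the shortest vector in the affine hull of the $m_i$ has positive coefficients. Hence $d(m)$ and $\lambda(m)$ are smooth there, and $d(m)\perp m_i-m_j$. The derivative of $d$ at $m^\star$ is $u\mapsto\Pi\sum_i\lambda_iu_i$.

Take $\sigma\le\delta$, and let $\tau$ be the first $t$ with $\|x^t-x^0\|+\|Z^t\|>\delta$. For $t<\tau$, the orthogonality gives $\|(I-\Pi)d^{t-1}\|\le C\delta\|d^{t-1}\|$. With (4), this yields
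$$
\|Z^{t+1}-\mathcal A_{\theta^t}Z^t\|\le o_\delta(1)\|Z^t\|+C\sigma .
$$
For small $\delta$ and $t<\tau$, it follows that
$$
\mathbb E[V(Z^{t+1})\mid\mathcal F_{t-1}]\le V(Z^t)-\tfrac12\|Z^t\|^2+C\sigma^2 .
$$
Since $Z^0=0$, the sum $\Theta=\sum_{t\le\tau\wedge T}\|Z^t\|^2$ satisfies $\mathbb E\Theta\le C\sigma^2T$.

**The position.** Define
$$
\Xi(x)=\Big(\big(f_i(x)-f_N(x)\big)_{i<N},\ d\big(\nabla f_1(x),\dots,\nabla f_N(x)\big)\Big).
$$
A vector in the kernel of its derivative at $x^0$ lies in $\mathcal N$ and is annihilated by $\sum_i\lambda_iH_i$, so it is zero. Thus $\|x-x^0\|\le C\|\Xi(x)-\Xi(x^0)\|$ near $x^0$.

For $t<\tau$ we have $d^t\perp m_i^t-m_N^t$, so $f_i-f_N$ changes by $O(\|Z^{t+1}\|^2)$ in round $t$. The last component of $\Xi(x^\tau)$ is $O(\|Z^\tau\|)$. Therefore $\tau\le T$ implies $\delta\le C(\Theta+\sqrt\Theta)$. Markov's inequality gives $\mathbb P(\tau\le T)\le C_\delta\sigma^2T$.

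If $\tau>T$, then $\|\lambda^t-\lambda\|\le C\delta$ for all $t<T$, and $\sum_{t<T}\|d^t\|^2\le\Theta$. Apply Markov's inequality once more and rescale $\delta$. ∎

### A.5 Proof of Theorem 4.3

**The loop gain.** Discard clients with $\lambda_i=0$, and assume $A\ne0$, since otherwise (3) is trivial. Put $z_i=\lambda_ie_i$ and $w_i^k=(\theta_i^k-q)z_i^k+\lambda_i\theta_i^k\xi_i^k$. Then (2) becomes
$$
d^k=d^{k-1}+q\sum_iz_i^k+\sum_iw_i^k,\qquad z_i^{k+1}=rz_i^k-w_i^k-A_id^k .
$$
By induction, its solution is
$$
z_i^k=-\sum_{l=1}^k\sum_jG_{ij}(l)w_j^{k-l},\qquad d^k=\sum_{l=0}^kD_l(A)\sum_jw_j^{k-l},
$$
where $G_{ij}(l)=r^{l-1}\delta_{ij}I+A_i\gamma_l(A)$.

The $w_i^k$ are uncorrelated across both indices. Their second moments are $vW_i^k+Q_i$, where $W_i^k=\mathbb Ez_i^kz_i^{k\top}$ and $Q_i=\alpha q\lambda_i^2I\succ0$. Hence
$$
W_i^k=\sum_{l=1}^k\sum_jG_{ij}(l)\,(vW_j^{k-l}+Q_j)\,G_{ij}(l)^\top. \tag{7}
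$$
These matrices increase with $k$. By stability they have finite limits, which satisfy
$$
W=\mathcal G(vW+Q),\qquad \mathcal G(U)_i:=\sum_{l,j}G_{ij}(l)U_jG_{ij}(l)^\top .
$$
In particular $\sum_iG_{ij}(l)=\psi_l(A)$ is square-summable, so Lemma A.2 applies to the eigenvalues of $A$. Iterating the equation shows that $(v\mathcal G)^kQ\to0$. Since $\mathcal G$ preserves order and $Q\succ0$, the spectral radius of $v\mathcal G$ is below one.

**Symmetry.** Consider tuples $U_i=A_iX_iA_i$ with $X_i$ symmetric. Give them the inner product $\langle U,U'\rangle=\sum_i\operatorname{tr}(A_i^+U_iA_i^+U_i')$, where $A_i^+$ is the pseudoinverse. Put
$$
F_{ij}(l)=G_{ij}(l)A_j=r^{l-1}\delta_{ij}A_i+A_i\gamma_l(A)A_j=F_{ji}(l)^\top .
$$
The map $\mathcal G$ preserves this space, and
$$
\langle U',\mathcal GU\rangle=\sum_{l,i,j}\operatorname{tr}\big(X_i'F_{ij}(l)X_jF_{ji}(l)\big)
$$
is symmetric in $U$ and $U'$. Its Rayleigh quotients are therefore bounded by its spectral radius. Taking $X_i=I$ and writing $B=\sum_iA_i^2$ gives
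$$
v\sum_{l,i,j}\|F_{ij}(l)\|_F^2\le\operatorname{tr}B. \tag{8}
$$

**Evaluation.** Restrict to the range of $A$, and use an eigenbasis with eigenvalues $a_m>0$. Put $c(a)=\sum_lr^{l-1}\gamma_l(a)=\Gamma(a,0)/a>0$. The sum in (8) equals
$$
\frac{\operatorname{tr}B}\kappa+2\operatorname{tr}\Big(c(A)\sum_iA_i^3\Big)+\sum_{m,m'}B_{mm'}^2\,\frac{\Gamma(a_m,a_{m'})-\Gamma(a_m,0)-\Gamma(a_{m'},0)}{a_ma_{m'}} .
$$
The matrix $\sum_i\begin{pmatrix}A_i^3&A_i^2\\A_i^2&A_i\end{pmatrix}$ is positive semidefinite. Its Schur complement gives $\sum_iA_i^3\succeq BA^{-1}B$. So the middle term is at least
$$
\sum_{m,m'}B_{mm'}^2\,\frac{\Gamma(a_m,0)+\Gamma(a_{m'},0)}{a_ma_{m'}},
$$
which cancels the negative terms.

The remaining off-diagonal terms are nonnegative by Lemma A.2. Dropping them and applying Cauchy–Schwarz, the sum in (8) is at least
$$
\frac{\operatorname{tr}B}\kappa+\sum_m\frac{2B_{mm}^2}{\kappa(\kappa a_m-q^2a_m^2/2)}
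\ \ge\ \frac{\operatorname{tr}B}\kappa+\frac{2(\operatorname{tr}B)^2}{\kappa\,(\kappa\operatorname{tr}A-\frac{q^2}2\operatorname{tr}A^2)} .
$$
Thus $2v\operatorname{tr}B\le(\kappa-v)(\kappa\operatorname{tr}A-\frac{q^2}2\operatorname{tr}A^2)$. Dividing by $q(\kappa-v)=q^2(2-\alpha)$ gives (3). ∎

### A.6 Remaining Proofs

**Corollary 4.1.** Theorem 4.1 gives $\sum_{s<T}\mathbb E\|d^s\|^2\le C\sigma^2T$. With Lemma A.1, this implies $\sum_i\lambda_i^t\nabla f_i(x^t)\to0$ in probability. By strong convexity, the consensus points form a compact set, and the distance from $x^t$ to that set tends to zero in probability.

Fix $h'<h$. On a small compact neighborhood of the consensus set, every point is regular and satisfies the trace assumption with $h'$. For a stable pair there, (3) implies
$$
\frac{1-p}{(2-\alpha)p}\,\eta^2\|\lambda\|^2h'\max_j\operatorname{tr}H_j\le\eta\max_j\operatorname{tr}H_j .
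$$
For $h'$ close to $h$, the pairs over this neighborhood that exceed the claimed bound by at least $\delta$ therefore form a compact set of unstable pairs. By Theorem 4.2(i) and Markov's inequality, their limiting probability is at most $C/\Lambda$. Let $\Lambda\to\infty$.

The stated step size is admissible with uniform $\nu$, because $s_*>q(2-\alpha)/2$. ∎

**Proposition 5.1.** Here $A_i=a\lambda_iI$, so (3) reads $N_*\|\lambda\|^2\le1$. This proves the first claim.

For the second, the coordinates decouple. The sequence $\psi(a)$ has characteristic polynomial $z^2-(1+r-qa)z+r$, whose roots lie inside the unit disc. So $\psi(a)$ and $D(a)$ are square-summable. The $j$-th column sum in (7) is
$$
v\sum_{i,l}G_{ij}(l)^2=v\Big[\frac1\kappa+\|\lambda\|^2\Gamma(a,a)+2(\lambda_j-\|\lambda\|^2)\Gamma(a,0)\Big].
$$
By Lemma A.2,
$$
\frac{v\kappa}{\kappa-v}\Gamma(a,a)=N_*,\qquad \frac{v\kappa}{\kappa-v}\Gamma(a,0)=\frac{\alpha(1-p)}{2-\alpha}\cdot\frac a{\kappa+ra}\le1 .
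$$
Since $\max_j\lambda_j\ge\|\lambda\|^2$, the hypothesis makes every column sum less than one. Then (7) bounds $\sum_iW_i^k$ uniformly in $k$. The formula for $d^k$ bounds its second moment too. ∎

**Genericity of regularity.** This is a standard dimension count; compare Hamada and Ichiki (2021). Add $\langle b_i,x\rangle$ to each $f_i$. An irregular consensus point gives $(x,\lambda,c)$ with $\sum_i\lambda_i=1$, $\sum_ic_i=0$, $\|c\|=1$ and
$$
\sum_i\lambda_i(\nabla f_i(x)+b_i)=\sum_ic_i(\nabla f_i(x)+b_i)=0 .
$$
Since $\lambda$ and $c$ are linearly independent, these $2n$ equations have full rank in $b$. Their solutions $(x,\lambda,c,b)$ form a $C^1$ manifold of dimension $Nn-n+2N-3$. For $n\ge2N-2$ this is less than $Nn$, so its projection onto $b$ has measure zero. ∎
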